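# Embedding the Ulam metric into ℓ₁ of optimal dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Ulam metric is the edit distance on strings of $n$ distinct characters from an alphabet $\Sigma$. Charikar and Krauthgamer embedded it into $\ell_1$ with distortion $O(\log n)$, using $O(|\Sigma|^2)$ coordinates. We determine how many coordinates are needed.

Our main result is that, for all $|\Sigma|\ge n\ge 4$, distortion $O(\log n)$ can be achieved in dimension $O(n\log|\Sigma|/\log\log n)$, by one map that works for all pairs of strings. This dimension is optimal up to a constant factor, even if the target may be any normed space. More generally, there is an absolute constant $C$ such that, for every distortion $D\ge C\log n$, the least possible dimension is $\Theta(\lceil n\log|\Sigma|/\log D\rceil)$. The proof is existential, and we do not claim that the optimal embedding is efficiently computable.

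**Key words and phrases:** edit distance, Ulam metric, metric embedding, dimension reduction, probabilistic method

## 1 Introduction

The *edit distance* $\mathrm{ED}(x,y)$ counts the insertions, deletions and substitutions in a shortest transformation of a string $x$ into a string $y$. A standard way to handle it is to represent strings by vectors whose $\ell_1$ distances approximate the edit distances. Such a representation has two costs: the error of the approximation and the number of coordinates. This paper is about the second cost, for strings without repeated characters.

**The Ulam metric** A *permutation* is a string in which no character occurs twice. Let $\mathcal P_n$ be the set of permutations of length $n$ over an alphabet $\Sigma$ of size $m\ge n$. As in [9], we call $(\mathcal P_n,\mathrm{ED})$ the *Ulam metric*.

**Embeddings** A map $f$ from $\mathcal P_n$ to a normed space has *distortion* at most $D$ if, after rescaling,
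$$\mathrm{ED}(P,Q)\le\|f(P)-f(Q)\|\le D\cdot\mathrm{ED}(P,Q)\qquad\text{for all }P,Q\in\mathcal P_n .$$
Charikar and Krauthgamer [9, Theorem 2.1] obtained distortion $O(\log n)$ in $\ell_1^{O(m^2)}$. Andoni and Krauthgamer [2] showed that every embedding into $\ell_1$ has distortion $\Omega(\log n/\log\log n)$, so that distortion is nearly optimal.

The dimension leaves much more room, since a volume argument forces only $\Omega(n\log m/\log\log n)$ coordinates. The gap cannot be closed by general dimension reduction, because $\ell_1$ has no analogue of the Johnson–Lindenstrauss lemma [7].

### 1.1 Results

In Section 2 we show that the volume bound is attained. For all $m\ge n\ge4$, the Ulam metric embeds into $\ell_1$ with distortion $O(\log n)$ and dimension
$$O\!\left(\frac{n\log m}{\log\log n}\right).$$
The distortion has the same order as in [9]. For $m=n$ the dimension drops from $O(n^2)$ to $O(n\log n/\log\log n)$, and in general its dependence on the alphabet drops from quadratic to logarithmic. Section 3 gives the matching lower bound and determines the optimal dimension, up to constants, for every larger distortion.

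Unlike the embedding of [9], ours is not explicit. A simpler variant, which is easy to evaluate from its hash functions, has dimension $O(n\log n\log^2m)$ (Section 4.3).

**Techniques** We color the alphabet with $1,2,4,\dots$ colors, $O(\log m)$ times each, and record which characters are consecutive within a color class. These records, called *links*, approximate the distance of every pair within $O(\log n)$. The work lies in compressing them while losing only a constant factor. There are two main obstacles.

First, random hashing into so few coordinates fails too often for a union bound over all pairs. We make the hash values of permutations with very different adjacencies almost independent. The failures then form small, well-separated clusters, and each cluster is repaired separately.

Second, at the largest distances there is no room for all the colorings, and any small subset of them can be defeated. However, a permutation can defeat the subset at only a few scales per character, on average. We switch the other colorings on at just those places.

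**Applications** The reductions of [9] carry the dimension bound over to non-repetitive bit strings and to strings with few occurrences of each character (Section 4).

### 1.2 Related work

The closest later work is by Charikar, Geri, Kim and Kuszmaul [8]. For fixed $\varepsilon>0$ they give a linear-time randomized map from permutations to arrays of $n^{1+O(\varepsilon)}$ characters under Hamming distance, with distortion $O(\log n)$ in expectation for each pair. That guarantee does not give one map of this dimension that is good for all pairs. Andoni, Indyk and Krauthgamer [1] obtain constant distortion by replacing $\ell_1$ with an iterated product space.

For general strings, the distortion $2^{O(\sqrt{\log n\log\log n})}$ of Ostrovsky and Rabani [15] has recently been matched, up to the constant in the exponent [14]. Tree metrics are another family for which $\ell_1$ attains the volume bound [12].

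Several of our ingredients have earlier sources. Counting inversions between consecutive characters of subsequences comes from Cormode, Muthukrishnan and Sahinalp [10] and, with random subsequences, from the analysis in [9]. Our links resemble the edges of a skip graph [3]. Proposition 2.2 is a variant of the local-inversion arguments of [11, 1]. Compressing sparse vectors by expanders is standard [6]. Repairing the small components left by a random experiment is an idea of Beck [4]. The placement procedure in Section 2.4 adapts the multi-round balls-to-bins algorithm of Berger et al. [5].

### 1.3 Notation

Logarithms are to base 2, $[k]=\{1,\dots,k\}$, and $\operatorname{clip}(x)=\min\{1,\max\{0,x\}\}$. Hamming distance is denoted by $\mathrm{Ham}$. The position of $a$ in $P$ is $P^{-1}(a)$, with $P^{-1}(a)=\infty$ if $a\notin P$. The *window* $P(a,r)$ is the set of characters of $P$ within $r$ positions of $a$. All implicit constants are absolute. We put
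$$L=\lceil\log n\rceil,\qquad \mu=\lceil\log m\rceil,\qquad N=n\mu,\qquad W=L^{1/20},$$
so that $|\mathcal P_n|\le2^N$.

**Common subsequences and breakpoints** Let $\delta(P,Q)=n-\mathrm{LCS}(P,Q)$, where LCS is the length of a longest common subsequence. Since $\delta\le\mathrm{ED}\le2\delta$, we work with $\delta$. Two permutations are *neighbors* if $\delta=1$.

Any $P,Q$ are joined by $\delta(P,Q)$ steps between neighbors. To make a step, fix a longest common subsequence and a character $a$ of $Q$ outside it. Delete $a$ from $P$ if it occurs there, and otherwise delete any character outside the subsequence. Then insert $a$ so as to extend the subsequence.

Let $\mathrm{adj}(P)=\{(P[i],P[i+1]):i\in[n]\}$, where $P[n+1]$ is an end marker. This set determines $P$ and lies in a universe of size $m^2$. The *breakpoint distance* $\mathrm{bp}(P,Q)=\frac12|\mathrm{adj}(P)\triangle\mathrm{adj}(Q)|$ is therefore a metric, and
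$$|Q\setminus P|\le\mathrm{bp}(P,Q)\le3\delta(P,Q),\qquad |\{Q:\mathrm{bp}(P,Q)\le r\}|\le(m^2+1)^{2r}\le2^{6r\mu}. \tag{1.1}$$
Here $Q\setminus P$ is the set of characters of $Q$ missing from $P$.

## 2 Embedding the Ulam metric

**Theorem 2.1.** *For all $m\ge n\ge4$, the Ulam metric on permutations of length $n$ over an alphabet of size $m$ embeds into $\ell_1^{O(n\log m/\log\log n)}$ with distortion $O(\log n)$.*

For bounded $n$, all nonzero distances are comparable, and it suffices to map $\mathcal P_n$ into a binary code of constant rate and constant relative distance. We thus assume that $n$, and hence $W$, exceeds a large absolute constant.

The *expansion* of a map is the largest distance between the images of two neighbors. A map of expansion $\Lambda$ satisfies $\|f(P)-f(Q)\|_1\le\Lambda\,\delta(P,Q)$. A map into $\ell_1$ is *admissible* if it has dimension $O(N/\log L)$ and expansion $O(L)$. It *separates* $P,Q$ if their images are at distance $\Omega(\delta(P,Q))$.

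The embedding is the concatenation of six maps $f_1,\dots,f_6$. Lemmas 2.7 and 2.9 show that they are admissible, and Lemmas 2.8 and 2.10 show that every pair is separated by one of them. We first develop the tools for defining these maps.

### 2.1 Colors and links

A *scale* is an integer $0\le j<L$. An *inverted block* of scale $j$ for $(P,Q)$ is a substring $I$ of $P$ with $|I|\le20\cdot2^j$, together with sets $A,B\subseteq I$ of $2^j$ characters each, such that
$$P^{-1}(a)<P^{-1}(b)\quad\text{and}\quad Q^{-1}(a)\ge Q^{-1}(b)\qquad\text{for all }a\in A,\ b\in B .$$
Its *weight* is $2^j$.

**Proposition 2.2.** *If $k=\delta(P,Q)\ge2$, there are disjoint inverted blocks whose total weight $\sigma$ satisfies $k/600\le\sigma\le k$.*

*Proof.* A common subsequence misses all of $A$ or all of $B$ in each block, so every disjoint family has weight at most $k$.

Give position $x$ the value $Q^{-1}(P[x])$. Suppose that $x<y$ and that the value of $x$ is at least that of $y$. Starting from each end of $[x,y]$, cut off intervals of lengths $1,2,\dots,2^{e-1}$, with $e\ge1$ as large as possible. Fewer than $2^{e+1}$ positions remain. If at least $2^{e-1}$ remain, they form a further interval; otherwise attach them to the interval on their left. The resulting partition starts with $\{x\}$ and ends with $\{y\}$. Adjacent lengths differ by a factor of at most 4, and every part $J$ is within distance $2|J|$ of $x$ or $y$.

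The median values of the parts cannot be strictly increasing. Hence there are consecutive parts $J,J'$ such that the median of $J$ is at least that of $J'$. Let $s=\min\{|J|,|J'|\}$, and let $2^j$ be the largest power of two not exceeding $\lceil s/2\rceil$. Take $A$ at the $2^j$ largest values of $J$, and $B$ at the $2^j$ smallest values of $J'$. Then $I=J\cup J'$ is an inverted block, because $|I|\le5s\le20\cdot2^j$. Moreover, $x$ or $y$ lies in the interval $\hat I$ obtained by extending $I$ by $2|I|$ on each side.

Consequently the values are strictly increasing outside the union of all the intervals $\hat I$. At most one of these values is infinite, so the union has size at least $k-1\ge k/2$. Choosing disjoint intervals $\hat I$ greedily, longest first, gives total length at least one third of the size of the union. Since $|\hat I|\le100\cdot2^j$, the chosen blocks have weight at least $k/600$. □

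Let $T=10^4\mu$ and $T'=\lceil T/W\rceil$. For every *table* $t\in[T]$ and every scale $j$ we choose a coloring $h_{t,j}:\Sigma\to[2^j]$. Write
$$c_{\tau,j}(A,B)=\sum_{t\le\tau}|h_{t,j}(A)\cap h_{t,j}(B)| .$$
Two disjoint sets $A,B$ of equal size form a *weak pair* at scale $j$ if $c_{T',j}(A,B)\le2^jT'/50$. For $X\subseteq\Sigma$, let $\beta_j(X)$ be the largest value of $|A|$ over weak pairs contained in $X$. Equal-sized subsets of a weak pair are again weak. Thus $\beta_j$ is monotone, and removing a character lowers it by at most 1.

**Proposition 2.3.** *The colorings can be chosen so that:*

*(a) $c_{T,j}(A,B)>2^jT/50$ for every $j$ and all disjoint $A,B\subseteq\Sigma$ of size $2^j$;*

*(b) for every $P\in\mathcal P_n$, only $O(Wn)$ pairs $(a,j)$ satisfy $\beta_j(P(a,101\cdot2^j))>2^{j-2}$.*

*Proof.* Choose all colors independently and uniformly. We use the bounded differences inequality [13]: if a function $Z$ of $p$ independent variables changes by at most 1 when one variable changes, then $\Pr[Z\le\mathbb EZ-x]\le e^{-2x^2/p}$.

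Let $r=2^j$, and let $A,B$ be disjoint with $r/4\le|A|=|B|\le r$. Then $c_{\tau,j}(A,B)$ depends on at most $2r\tau$ colors and has mean at least $\tau r(1-e^{-1/4})^2\ge\tau r/25$. Therefore
$$\Pr[c_{\tau,j}(A,B)\le\tau r/50]\le e^{-\tau r/2500}. \tag{2.1}$$
So (a) fails with probability at most $\sum_{r\ge1}m^{2r}e^{-4\mu r}<1/2$.

For (b), fix $P$. Consider triples $(j,A,B)$ in which $A,B$ are disjoint, have size $\lceil2^{j-2}\rceil$, and lie in one window of radius $101\cdot2^j$. There are at most $n3^{203\cdot2^j}$ triples of scale $j$. Call a family of triples *proper* if its triples of equal scale use disjoint sets of characters, and give the family weight $\sum2^j$. The triples of a proper family are weak independently.

Let $y=15000N/T'=O(Wn)$. Split the exponent in (2.1) into two halves and sum over all families. The probability that some proper family of weight at least $y$ is entirely weak is then at most
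$$e^{-yT'/5000}\prod_{(j,A,B)}\bigl(1+e^{-2^jT'/5000}\bigr)\le e^{-3N}\exp\Bigl(n\sum_j\bigl(3^{203}e^{-T'/5000}\bigr)^{2^j}\Bigr)\le e^{-2N},$$
since $T'$ is large. With probability greater than $1/2$, no $P$ has such a family.

In that event, at each scale take a maximal disjoint collection of the windows counted in (b). They contain a proper family of weak triples, whose weight must be less than $y$. Every counted character is within $202\cdot2^j$ positions of a chosen center, so the count is at most $405y$. □

Fix such colorings. A *link* of $P$ is a tuple $(t,j,a,b)$ in which $b$ is the first character after $a$ in $P$ with $h_{t,j}(b)=h_{t,j}(a)$. An *item* of $P$ is a pair $(t,a)$ with $t\in[T]$ and $a\in P$. The link above has *tail* $(t,a)$ and *head* $(t,b)$. We apply these and later definitions also to permutations of length $n-1$, with the same parameters. For each $(t,j)$, a deletion removes at most two links and creates at most one. Hence neighbors differ in at most $6L$ links per table.

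**Witnesses** Suppose $\delta(P,Q)\ge2$, and fix blocks as in Proposition 2.2. Consider a block $(I,A,B)$ of scale $j$, a table $t$, and a color in $h_{t,j}(A)\cap h_{t,j}(B)$. A chain of links of this color leads from $A$ to $B$ inside $I$, and $Q^{-1}$ is not strictly increasing along it. So some link of the chain is not a link of $Q$. Select one such link and call it a *witness*.

By Proposition 2.3(a), each block supplies at least $2^jT/50$ witnesses, for a total of at least $T\sigma/50$. Each item is the tail of at most one witness and the head of at most one.

### 2.2 Three ways to reduce the dimension

The first tool is the usual construction of a lossless expander.

**Proposition 2.4.** *Let $Y$ be a finite set with $|Y|\ge2$, and let $s\ge1$.*

*(a) For every integer $\tau\ge\log|Y|$ there are maps $g_1,\dots,g_\tau:Y\to[O(s)]$ such that $\sum_t|g_t(S)|\ge(1-10^{-4})\tau|S|$ whenever $|S|\le s$.*

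*(b) There is a map $\pi$ from subsets of $Y$ to $\ell_1^{O(s\log|Y|)}$ such that $\|\pi(X)-\pi(X')\|_1$ is always at most $|X\triangle X'|$, and is at least $\frac12|X\triangle X'|$ if $|X\triangle X'|\le s$.*

*Proof.* Take random maps with range of size $\lceil2^{40000}s\rceil$. For a set of size $x\le s$, expose its $\tau x$ values in turn. The probability that at least $10^{-4}\tau x$ of them repeat an earlier value of the same map is at most $2^{\tau x}2^{-4\tau x}$. There are at most $2^{\tau x}$ sets of size $x$, so a union bound proves (a).

For (b), take $\tau=\lceil\log|Y|\rceil$ and $\pi(X)_{t,i}=\frac1\tau(|X\cap g_t^{-1}(i)|\bmod2)$. The upper bound is immediate. If $x=|X\triangle X'|\le s$, then by (a) at least $\tau x/2$ pairs $(t,i)$ receive exactly one element of $X\triangle X'$. □

The second tool reaches the volume bound but increases the expansion. In this section we apply it only to maps with expansion to spare.

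**Proposition 2.5.** *Let $\Phi$ map $\mathcal P_n$ to a finite-dimensional $\ell_1$ space, let $q\ge2$, and let $\mathcal S\subset[1,nT]$ be finite. There is a linear map $\Pi$ into $\ell_1^d$, with $d=\lceil12N/\log q\rceil$ and norm $O(q^2|\mathcal S|)$, that has the following property. If $s\in\mathcal S$ and $\Phi(P)-\Phi(Q)$ has at least $s$ coordinates of absolute value at least 1, then $\|\Pi\Phi(P)-\Pi\Phi(Q)\|_1\ge s$.*

*Proof.* For each $s\in\mathcal S$, every input coordinate makes $\lceil15N/s\rceil$ independent throws. A throw adds the input coordinate to a uniformly random output coordinate, with an independent coefficient uniform in $[-64qs/d,\,64qs/d]$. Each $s$ contributes $O(qN/d)=O(q^2)$ to the norm.

Fix $P,Q$ and the largest $s$ that applies to them. The large coordinates make at least $15N$ throws for this $s$. These hit fewer than $d/2$ outputs with probability at most $2^d2^{-15N}\le2^{-3N}$.

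Otherwise, select one such throw for each output that is hit, and condition on everything except the selected coefficients. Each of these outputs has absolute value below $4s/d$ with probability at most $1/(16q)$, independently. This happens to at least $d/4$ of them with probability at most $2^d(16q)^{-d/4}\le2^{-3N}$. Outside these two events the norm is at least $s$. A union bound over $2^{2N}$ pairs finishes the proof. □

The third tool loses only a constant factor, apart from an additive term. It handles pairs that differ in far fewer than $N$ coordinates, where a union bound is not available.

**Proposition 2.6.** *Let $1\le V\le\sqrt n$ and $\rho=n/(4000V)$. Let $F:\mathcal P_n\to\Gamma^d$, where $\Gamma$ is any set and $d\le N$. There is a map $f:\mathcal P_n\to\ell_1^{2d}$ such that:*

*(a) $\|f(P)-f(Q)\|_1\le3\,\mathrm{Ham}(F(P),F(Q))+O(\mu V^3)$ for all neighbors $P,Q$;*

*(b) $\|f(P)-f(Q)\|_1\ge\frac18\mathrm{Ham}(F(P),F(Q))$ whenever $\mathrm{bp}(P,Q)\le\rho$ and $\mathrm{Ham}(F(P),F(Q))\ge N/V$.*

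*Proof.* Call the pairs in (b) *relevant*. In this proof, distances between permutations are breakpoint distances. Put
$$K=\lceil33V\rceil,\qquad z=\frac N{8KV},\qquad\Delta=\Bigl\lceil\frac{3N^2}{z\rho}\Bigr\rceil=O(\mu V^3),\qquad\eta=\frac N{64V}.$$
Note that $54\rho\mu\le\eta$ and $K\le2^\eta$.

*Salts.* Let each of the $m^2$ possible adjacencies pick $\Delta$ independent uniform elements of $[d]$. Let $\mathrm{salt}_i(P)$ be the set of members of $\mathrm{adj}(P)$ that picked $i$. If $\mathrm{bp}(P,Q)\ge\rho$, their salts agree on a given set of more than $z$ coordinates with probability at most $e^{-\Delta\rho z/d}\le e^{-3N}$. There are at most $2^{3N}$ choices of the pair and the set. We may therefore fix the picks so that permutations at distance at least $\rho$ have equal salts in at most $z$ coordinates.

*A random map.* Define $\varphi(P)_i=H_i(F(P)_i,\mathrm{salt}_i(P))$, where the $H_i$ are independent, uniformly random functions into $\{0,1\}$. For every outcome and all neighbors $P,Q$,
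$$\|\varphi(P)-\varphi(Q)\|_1\le\mathrm{Ham}(F(P),F(Q))+6\Delta. \tag{2.2}$$
A relevant pair *fails* if $\varphi$ violates the inequality in (b) for it.

Consider $p\le K$ relevant pairs $(P_s,Q_s)$ whose first members are pairwise at least $3\rho$ apart. Members of different pairs are then at least $\rho$ apart. For each $s$, start with the coordinates where $F(P_s)$ and $F(Q_s)$ differ. Discard those in which a member of this pair has the same salt as a member of another pair. At most $4Kz=N/(2V)$ coordinates are discarded, so at least half remain.

On the remaining coordinates, the events $\varphi(P_s)_i\ne\varphi(Q_s)_i$ are fair coins. They are jointly independent over $s$ and $i$, because they use distinct arguments of the functions $H_i$. For a pair to fail, fewer than a quarter of its at least $N/(2V)$ coins must succeed. By the bounded differences inequality,
$$\Pr[\text{all $p$ pairs fail}]\le e^{-pN/(16V)}\le2^{-4\eta p}. \tag{2.3}$$

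*The failures form small clusters.* A *chain* is a sequence of $K$ pairs as above in which every $P_s$ with $s>1$ is within $8\rho$ of an earlier $P_{s'}$. By (1.1), the number of chains is at most
$$2^N\bigl(K2^{48\rho\mu}\,2^{6\rho\mu}\bigr)^K\le2^{N+2\eta K}.$$
Since $2\eta K>N$, (2.3) lets us fix $\varphi$ so that no chain consists entirely of failing pairs.

Call a permutation *bad* if it belongs to a failing pair, and join bad permutations at distance at most $2\rho$. Both members of a failing pair lie in one connected component. In a component $\mathcal C$, choose a maximal subset with pairwise distances at least $3\rho$. This subset is connected by steps of length at most $8\rho$. It has fewer than $K$ points, since otherwise it would give a chain of failing pairs.

Hence at most $K2^{18\rho\mu}2^{6\rho\mu}\le2^{2\eta}$ relevant pairs have their first member in $\mathcal C$. By (2.3) with $p=1$, some other choice of the functions $H_i$ gives a map $\varphi_{\mathcal C}$ for which none of these pairs fails.

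*Repair.* The functions $\chi_{\mathcal C}(P)=\operatorname{clip}(1-\mathrm{bp}(P,\mathcal C)/\rho)$ have disjoint supports. Set
$$f(P)=\Bigl(\varphi(P),\ \sum_{\mathcal C}\chi_{\mathcal C}(P)\varphi_{\mathcal C}(P)\Bigr).$$
The first half gives (b) for pairs that do not fail, and the second half gives it for those that do. For two neighbors, at most two terms of the sum are nonzero. Each changes by at most the right side of (2.2) plus $3d/\rho=O(\mu V)$. This proves (a). □

### 2.3 Small distances

We now treat distances $k\le n/W$. Let $\mathcal U$ consist of those numbers in the sequence $W,W^{1.1},W^{1.1^2},\dots$ that do not exceed $n$. Every $1\le k\le n/W$ satisfies
$$n/U^{1.1}<k\le n/U\qquad\text{for some }U\in\mathcal U. \tag{2.4}$$
Using all links for every $U$ would multiply the expansion by $|\mathcal U|=O(\log\log n)$. We avoid this by sorting the links according to the number of bits needed to name them.

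**Names and widths** The possible *widths* are $L^2,L^4,L^8,\dots$. For each $t\in[T]$ and $a\in\Sigma$, choose an independent random infinite bit string $\nu_t(a)$, the *name* of $a$ in table $t$. Almost surely these names are distinct. The width of an item $(t,a)$ of $P$ is the least width $\lambda$ such that no other character of $P$ has a name in table $t$ with the same first $\lambda$ bits. The width of a link is the larger of the widths of its tail and head.

We can fix the names so that
$$\text{for every }P\in\mathcal P_n\text{ and every width }\lambda\le n^4,\quad O(N/\lambda)\text{ items of }P\text{ have width greater than }\lambda. \tag{2.5}$$
To see this, expose the items of $P$ in order. Each repeats an earlier $\lambda$-prefix in its table with conditional probability at most $n2^{-\lambda}\le2^{-\lambda/2}$. The probability of at least $4(nT+N)/\lambda$ repeats is thus at most $2^{nT}2^{-2(nT+N)}\le2^{-2N}$, which permits a union bound over $P$ and $\lambda$. The number of items of width greater than $\lambda$ is at most twice the number of repeats.

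Deleting a character $x$ changes the width of at most one other item per table. Indeed, such an item must be the only one to share some prefix with $x$, so it is the unique item with the longest common prefix. In this subsection we regard a link as labeled by its width. A deletion then changes at most $3+4$ labeled links for each $(t,j)$, and therefore
$$P\text{ and }Q\text{ differ in at most }14L\,\delta(P,Q)\text{ labeled links per table.} \tag{2.6}$$

For $U\in\mathcal U$, let $\lambda_U\le n^4$ be the least width that is at least $U^2$. A link of width $\lambda$ is *narrow* for $U$ if $\lambda\le\sqrt U$, *medium* if $\sqrt U<\lambda\le\lambda_U$, and *wide* otherwise. If it is medium, then $\lambda^{1/40}\le U<\lambda^2$. Thus each width is medium for only $O(1)$ members of $\mathcal U$.

**The map $f_1$** Apply Proposition 2.4(b), with $s=6n/W$, to $\mathrm{adj}(P)$.

**The map $f_2$** The *code* of a link $(t,j,a,b)$ of width $\lambda$ consists of $j$ and the $\lambda$-prefixes of $\nu_t(a)$ and $\nu_t(b)$. Let $X_{t,\lambda}(P)$ be the set of codes of the links of $P$ with table $t$ and width $\lambda$. These links have distinct codes. For every $t$ and every width $\lambda\le\sqrt n$, apply Proposition 2.4(b), with $s=14Ln/\lambda^2$, to $X_{t,\lambda}(P)$. Concatenate the results and divide by $T$.

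**The map $f_3$** For $U\in\mathcal U$, let $R=\lceil U^{0.9}\rceil$. Proposition 2.4(a), with $Y=\Sigma$, $s=20n/U$ and $\tau=TR$, provides maps $g_{t,r}$ indexed by $[T]\times[R]$. Let $F_U(P)_{t,r,i}$ be the set of links $(t,j,a,b)$ of $P$ that are medium for $U$ and have $g_{t,r}(a)=i$. This map has $O(N/U^{0.1})$ coordinates. Apply Proposition 2.6 to it with $V=U^{0.3}$, and divide by $TR$. The map $f_3$ concatenates the results over $U\in\mathcal U$.

**Lemma 2.7 (Expansion).** *The maps $f_1,f_2,f_3$ are admissible.*

*Proof.* The map $f_1$ has dimension $O(N/W)$ and expansion at most 6.

Codes of width $\lambda$ have $O(\lambda)$ bits, so $f_2$ has dimension $\sum_\lambda O(TLn/\lambda)=O(N/L)$. By (2.6) its expansion is at most $14L$.

The map $f_3$ has dimension $\sum_UO(N/U^{0.1})=O(N/W^{0.1})$. Given two neighbors, let $e_U$ count the labeled links that are medium for $U$ and belong to exactly one of them. Their images under $F_U$ differ in at most $Re_U$ coordinates. By Proposition 2.6(a), the contribution of $U$ is at most
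$$\frac{3Re_U+O(\mu U^{0.9})}{TR}=\frac{3e_U}T+O(1).$$
Each labeled link is counted for $O(1)$ values of $U$, so (2.6) gives $\sum_Ue_U=O(TL)$. The expansion is therefore $O(L)$. □

**Lemma 2.8 (Contraction).** *If $1\le k=\delta(P,Q)\le n/W$, then one of $f_1,f_2,f_3$ separates $P,Q$.*

*Proof.* We have $\|f_1(P)-f_1(Q)\|_1\ge\mathrm{bp}(P,Q)$, which settles $k=1$. For $k\ge2$, fix blocks of total weight $\sigma$ and their witnesses. We may assume that $\mathrm{bp}(P,Q)\le\sigma/600$, as otherwise $f_1$ separates the pair.

Choose $U$ as in (2.4). By (2.5), the number of wide witnesses is $O(N/U^2)$. This is at most $T\sigma/150$, because $T\sigma=\Omega(N/U^{1.1})$. So at least $T\sigma/150$ witnesses are narrow, or at least that many are medium.

*Narrow witnesses.* Suppose the code of a witness $(t,j,a,b)$ of width $\lambda$ belongs to $X_{t,\lambda}(Q)$. The witness itself is not a link of $Q$. Hence some $c\in\{a,b\}$ shares its $\lambda$-prefix with a character $c'\ne c$ of $Q$. As $c$ is the only character of $P$ with this prefix, $c'\notin P$. Moreover, $(t,c')$ determines $c$, as the character of $P$ whose name has the longest common prefix with $\nu_t(c')$. By (1.1), this affects at most $2T|Q\setminus P|\le T\sigma/300$ witnesses.

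The remaining narrow witnesses give
$$\sum_t\sum_{\lambda\le\sqrt U}|X_{t,\lambda}(P)\triangle X_{t,\lambda}(Q)|\ge T\sigma/300 .$$
By (2.6), each term is at most $14Lk\le14Ln/\lambda^2$. Proposition 2.4(b) now yields $\|f_2(P)-f_2(Q)\|_1\ge\sigma/600$.

*Medium witnesses.* Let $S$ be the set of characters in the blocks, so that $|S|\le20\sigma\le20n/U$. Let $S_t\subseteq S$ consist of those $a$ for which $(t,a)$ is the tail of a medium witness. Then $F_U(P)$ and $F_U(Q)$ differ at $(t,r,i)$ for every $i\in g_{t,r}(S_t)$. Since $|g_{t,r}(S_t)|\ge|S_t|-(|S|-|g_{t,r}(S)|)$, we get
$$\mathrm{Ham}(F_U(P),F_U(Q))\ge\frac{TR\sigma}{150}-10^{-4}\,TR\cdot20\sigma\ge\frac{TR\sigma}{250}.$$
The right side is $\Omega(N/U^{0.2})$, hence at least $N/U^{0.3}$. Also $\mathrm{bp}(P,Q)\le3n/U\le n/(4000U^{0.3})$. Proposition 2.6(b) gives $\|f_3(P)-f_3(Q)\|_1\ge\sigma/2000$. □

### 2.4 Large distances

For $k>n/W$ we use three more maps. The first handles pairs with many breakpoints. The second uses only the first $T'$ tables. The third handles blocks on which those tables are weak.

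**The map $f_4$** Let $\rho_0=n/(4000W^3)$. Apply Proposition 2.5, with $q=W$ and $\mathcal S=\{\rho_0\}$, to the indicator vector of $\mathrm{adj}(P)$. Multiply by $n/\rho_0$.

**The map $f_5$** We place the $M=nT'$ items $(t,a)$ of $P$ with $t\le T'$ into slots. There are $R_0=\lceil W^4\rceil$ rounds. Each round has its own $M'=\lceil4M/R_0\rceil$ slots and its own random function from $[T']\times\Sigma$ to these slots. In a round, all unplaced items are sent to their slots. Each slot that receives any items keeps the least one, in a fixed order.

We can fix the functions so that, for every $P$, at most $M/W^2$ items remain unplaced. Indeed, at most $R_0/2$ rounds can fill at least half of their slots. A round that begins with more than $M/W^2$ items fills fewer than half with conditional probability at most $2^{M'}2^{-M/W^2}\le2^{-M/(2W^2)}$. Thus a given $P$ violates the claim with probability at most
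$$2^{R_0}2^{-R_0M/(4W^2)}\le2^{R_0-WN/4}<2^{-N}.$$

Let $F(P)$ have one coordinate per slot. It holds the item in that slot together with all links having that tail, or a blank if the slot is empty. Apply Proposition 2.6 with $V=W^3$, and divide by $T'$ to obtain $f_5$.

**The map $f_6$** For $a\in P$ and a scale $j$, define
$$u_j(a)=\operatorname{clip}\bigl(2^{1-j}\beta_j(P(a,20\cdot2^j))-1\bigr),\qquad\tilde u_j(a)=\operatorname{clip}\bigl(2^{2-j}\beta_j(P(a,101\cdot2^j))-1\bigr).$$
Both numbers signal a large weak pair near $a$, and $u_j(a)>0$ implies $\tilde u_j(a)=1$. We limit the number of active scales in two ways:
$$v_j(a)=\min\Bigl\{W^3,\sum_{i\ge j}u_i(a)\Bigr\}-\min\Bigl\{W^3,\sum_{i>j}u_i(a)\Bigr\},\qquad\theta_j(a)=\operatorname{clip}\Bigl(2-W^{-10}\sum_{i>j}\tilde u_i(a)\Bigr).$$
Let $e_{t,j,a,b}$ be unit vectors indexed by all possible links, and put
$$z_j(a)=\sum_{t,b:\ (t,j,a,b)\text{ is a link of }P}\operatorname{clip}\Bigl(2-\frac{P^{-1}(b)-P^{-1}(a)}{20\cdot2^j}\Bigr)e_{t,j,a,b},$$
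$$\Phi(P)=\sum_{a\in P}\sum_j\theta_j(a)\,v_j(a)\,z_j(a).$$
Apply Proposition 2.5 to $\Phi$ with $q=W$ and the single threshold $s_0=Tn/(10^5W)$. Multiply by $n/s_0$ to obtain $f_6$.

**Lemma 2.9 (Expansion).** *The maps $f_4,f_5,f_6$ are admissible.*

*Proof.* The dimensions of $f_4$ and $f_6$ are $O(N/\log W)=O(N/\log L)$, and that of $f_5$ is $O(M)=O(N/W)$. The expansion of $f_4$ is $O(W^5)$.

For $f_5$, consider adding one item to the input of the placement procedure. By induction, every round starts with its former items and at most one extra item. So at most one slot per round changes its occupant. Neighbors differ in at most $2T'$ of the items being placed, and in at most $6LT'$ links of the first $T'$ tables. Their images under $F$ thus differ in at most $2R_0T'+6LT'$ coordinates. By Proposition 2.6(a), the expansion of $f_5$ is $O(R_0+L+\mu W^9/T')=O(L)$.

It remains to show that $\Phi$ has expansion $O(TW^{13})$. This gives $f_6$ expansion $O(TW^{13}\cdot W^2\cdot W/T)=O(W^{16})=O(L)$.

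It suffices to compare $P$ with the permutation $P'$ obtained by deleting a character $x$. Primes denote quantities for $P'$. We always have
$$\|z_j(a)\|_1\le T,\qquad0\le v_j(a)\le u_j(a),\qquad\sum_jv_j(a)\le W^3 .$$
The terms with $a=x$ therefore contribute at most $TW^3$. From now on $a\ne x$. Call $a$ *$j$-near* if it is within $40\cdot2^j$ positions of $x$ in $P$. We need four observations.

(i) *For each $j$, both $\sum_a|u_j(a)-u'_j(a)|$ and $\sum_a|\tilde u_j(a)-\tilde u'_j(a)|$ are $O(1)$. Only $j$-near characters contribute to the first sum.* A window changes only if it contains $x$. It then loses one character and gains at most one, so $\beta_j$ changes by at most 1. Thus $O(2^j)$ terms change, each by $O(2^{-j})$.

(ii) *For each $j$, $\sum_a\|z_j(a)-z'_j(a)\|_1\le3T$, and only $j$-near characters contribute.* In each table, the link into $x$ is removed or replaced, at cost at most 2. At most $2^j$ links pass over $x$, one per color, and each of their coefficients changes by at most $1/(20\cdot2^j)$. If the tail of any of these links is not $j$-near, its coefficient is zero both before and after.

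(iii) *Changing one number $u_i(a)$ by $\gamma$ affects only the $v_j(a)$ with $j\le i$, and changes them by at most $2|\gamma|$ in total.* Assume $\gamma>0$. Then $v_i(a)$ increases by at most $\gamma$. By concavity, no $v_j(a)$ with $j<i$ increases. The sum $\sum_jv_j(a)$ does not decrease, so the decreases total at most $\gamma$.

Call a scale $i$ *live* if $u_i(a)>0$ or $u'_i(a)>0$ for some $i$-near $a$. Call the $\lceil2W^{10}\rceil$ largest live scales *top*, or all of them if there are fewer.

(iv) *If $i$ is live but not top, and $a$ is $i$-near, then $\theta_j(a)=0$ for all $j\le i$.* Let $l$ be a top scale, so that $l>i$ and $a$ is $l$-near. The window that makes $l$ live has $\beta_l>2^{l-1}$. Its center is within $80\cdot2^l$ positions of $a$ in $P$, so the window is contained in $P(a,101\cdot2^l)$. Hence $\tilde u_l(a)=1$. There are at least $2W^{10}$ such scales $l$, which proves (iv).

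Now, omitting the argument $a$, write
$$\theta_jv_jz_j-\theta'_jv'_jz'_j=\theta_jv_j(z_j-z'_j)+\theta_j(v_j-v'_j)z'_j+(\theta_j-\theta'_j)v'_jz'_j .$$
We sum the norms of the three terms over $a$ and $j$.

The first term is nonzero only if $a$ is $j$-near, $u_j(a)>0$ and $\theta_j(a)>0$. By (iv), $j$ is then top. By (ii), the total is $O(TW^{10})$.

For the second term, change $u(a)$ into $u'(a)$ one scale at a time. A change at scale $i$ requires that $a$ be $i$-near and $i$ be live. If $i$ is not top, then by (iii) and (iv) every affected $v_j(a)$ is multiplied by $\theta_j(a)=0$. By (i) and (iii), each top scale contributes $O(T)$ over all $a$. The total is again $O(TW^{10})$.

By (i), the third term contributes at most
$$TW^3\sum_a\max_j|\theta_j(a)-\theta'_j(a)|\le TW^{-7}\sum_i\sum_a|\tilde u_i(a)-\tilde u'_i(a)|=O(TLW^{-7})=O(TW^{13}).$$
This proves the required bound on $\Phi$. □

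**Lemma 2.10 (Contraction).** *If $k=\delta(P,Q)>n/W$, then one of $f_4,f_5,f_6$ separates $P,Q$.*

*Proof.* If $\mathrm{bp}(P,Q)>\rho_0$, then $\|f_4(P)-f_4(Q)\|_1\ge n\ge k$. Assume therefore that $\mathrm{bp}(P,Q)\le\rho_0$. Fix blocks of total weight $\sigma\ge k/600$ and their witnesses. Call a block *weak* if its sets $A,B$ form a weak pair at its scale.

Suppose first that the blocks that are not weak have weight at least $\sigma/2$. They supply at least $T'\sigma/100$ witnesses in the first $T'$ tables, with distinct tails. At most $M/W^2\le T'k/W$ of these tails are unplaced for $P$. Each placed tail gives a coordinate of $F(P)$ containing a link that $Q$ does not have. Hence
$$\mathrm{Ham}(F(P),F(Q))=\Omega(T'k).$$
This is $\Omega(N/W^2)$, and so it is at least $N/W^3$. By Proposition 2.6(b), $f_5$ separates the pair.

Suppose now that the weak blocks have weight at least $\sigma/2$. Over all $T$ tables they supply at least $T\sigma/100$ witnesses. Call $a\in P$ *ordinary* if $\sum_j\tilde u_j(a)\le W^3$. By Proposition 2.3(b), all but $O(n/W^2)=O(k/W)$ characters are ordinary. An ordinary character has $\theta_j(a)=1$ and $v_j(a)=u_j(a)$ for every $j$.

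Let $(t,j,a,b)$ be a witness from a weak block, with $a$ ordinary. The block lies in $P(a,20\cdot2^j)$. Thus $u_j(a)=1$, and the link has coefficient 1 in $z_j(a)$. The corresponding coordinate is 1 in $\Phi(P)$ and 0 in $\Phi(Q)$. Each character occurs in the tails of at most $T$ witnesses, so the number of such coordinates is at least
$$\frac{Tk}{60000}-O\Bigl(\frac{Tk}W\Bigr)\ge\frac{Tk}{10^5}\ge s_0 .$$
Proposition 2.5 gives $\|f_6(P)-f_6(Q)\|_1\ge n\ge k$. □

The concatenation of $f_1,\dots,f_6$ is admissible and separates every pair, which proves Theorem 2.1.

## 3 Dimension versus distortion

We next show that the dimension in Theorem 2.1 cannot be improved, and extend the theorem to all larger distortions.

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. For all $m\ge n\ge4$ and $D\ge C\log n$, the least $d$ such that the Ulam metric embeds into $\ell_1^d$ with distortion at most $D$ is*
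$$\Theta\Bigl(\Bigl\lceil\frac{n\log m}{\log D}\Bigr\rceil\Bigr).$$
*The lower bound holds for every normed target space and every $D\ge2$.*

*Proof.* The lower bound is the standard volume argument. It is trivial for bounded $m$, so assume $m\ge(4e)^4$. We have $|\mathcal P_n|\ge(m/e)^n$. A permutation $Q$ with $\delta(P,Q)\le n/2$ is specified by the positions of a common subsequence in both strings and by at most $n/2$ further characters. There are at most $4^nm^{n/2}$ such $Q$ for each $P$. A greedy choice therefore gives at least $m^{n/4}$ permutations with pairwise edit distances in $(n/2,n]$.

After rescaling, their images have pairwise distances in $(n/2,Dn]$. The balls of radius $n/4$ around the images are disjoint and lie in a ball of radius $Dn+n/4$. Hence $(4D+1)^d\ge m^{n/4}$.

For the upper bound, first let $n$ be large. If $D\le L^4$, use Theorem 2.1. Otherwise let $\Phi(P)$ be the indicator vector of the links of $P$, which has expansion at most $6TL$. We claim that
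$$\Phi(P)\text{ and }\Phi(Q)\text{ differ in at least }T\delta(P,Q)/30000\text{ coordinates.} \tag{3.1}$$
For $\delta\ge2$ the witnesses show this. For $\delta=1$ it holds because the scale-0 links of any one table determine the permutation.

Apply Proposition 2.5 with $q=D^{1/8}$ and $\mathcal S=\{2^iT/30000:0\le i\le L\}$. The dimension is $\lceil96N/\log D\rceil$. The distortion is $O(q^2L^2)=O(D^{3/4})$, which is at most $D$.

Finally, for bounded $n$, let $\Phi(P)$ be a unit vector indexed by $P$. Proposition 2.5 does not require $n$ to be large. With $q=D^{1/4}$ and $\mathcal S=\{1\}$ it gives the desired dimension and distortion $O(\sqrt D)$, which is at most $D$ if $C$ is large enough. □

## 4 Applications

Two reductions of [9] transfer Theorem 2.1 to other families of strings. In both cases the distortion has the same order as in [9], and the dimension is smaller.

### 4.1 Embedding non-repetitive strings

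A string is *$t$-non-repetitive* if no substring of length $t$ occurs in it twice.

**Theorem 4.1.** *For $n\ge8$ and $t\le n/2$, edit distance on the $t$-non-repetitive bit strings of length $n$ embeds into $\ell_1^{O(nt/\log\log n)}$ with distortion $O(t\log n)$.*

*Proof.* By [9, Theorem 3.1], these strings embed with distortion $O(t)$ into the Ulam metric of length $n-t+1$ over an alphabet of size $2^t$. Compose this map with Theorem 2.1. □

The embedding of [9] uses $\Theta(4^t)$ coordinates here.

### 4.2 Embedding bounded-occurrence strings

**Theorem 4.2.** *For $n\ge4$, edit distance on the strings in $\Sigma^n$ in which each character occurs at most $t$ times embeds into $\ell_1^{O(n\log(t|\Sigma|)/\log\log n)}$ with distortion $O(t\log n)$.*

*Proof.* By [9, Theorem 3.2], these strings embed with distortion $O(t)$ into the Ulam metric of length $n$ over an alphabet of size $t|\Sigma|$. Compose this map with Theorem 2.1. □

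### 4.3 A simpler embedding

The repair step in Proposition 2.6 depends on all failing pairs, and we do not know how to evaluate it efficiently. It can be avoided at the cost of a larger dimension.

Apply Proposition 2.4(b), with $s=2nTL$, directly to the set of links of $P$. By (3.1) and the expansion bound $6TL$, this embeds all of $\mathcal P_n$ into $\ell_1^{O(n\log n\log^2m)}$ with distortion $O(\log n)$. Given the colorings and the expander, computing the image of a permutation only requires listing its $O(n\log n\log m)$ links and flipping $O(\log m)$ bits for each.
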